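# Multipacket Reception Can Destroy the Bounded-Delay Throughput of Wireless LANs with Memoryless Exponential Backoff

Claude

*Autonomous unpublished manuscript*

***Abstract -*** Analyses that give every transmission the same collision probability predict that a wireless LAN gains from each increase in $M$, the number of packets its receiver can decode at once. We show that in the coupled system even monotonicity in $M$ can fail, by an arbitrarily large factor. The setting is $N\ge3$ identical stations with Poisson arrivals and memoryless exponential backoff, whose parameters stay fixed while $M$ varies. For every small $\delta>0$ and every order $d$, we give a backoff factor and a minimum window, both close to 1, with the following property when idle slots are short enough. With $M=1$, the network carries the load $1-\delta$ with a finite $d$th moment of delay. With any $M$ from 2 to $N-1$, it is unstable at every load of $\delta$ or more.

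Under saturation, short idle slots are not needed, and we locate the transition. Let the backoff factor be $1+\varepsilon$ and the minimum window $1+a\varepsilon$, with $0<a<1$ and $M<N$ fixed. As $\varepsilon\to0$, the throughput tends to $M$ if $aM<1$ and to 0 if $aM>1$. No decoupling assumption is used.

# I. INTRODUCTION

## A. Motivation and Summary of Contribution

A receiver with multipacket reception (MPR) capability $M$ decodes all packets in a slot unless there are more than $M$ of them. Zhang, Liew and Chen [1] asked how much traffic such a wireless local area network (WLAN) can carry under exponential backoff (EB) when the mean delay or the delay jitter must be finite. They called the answers the safe-bounded-mean-delay (SBMD) and safe-bounded-delay-jitter (SBDJ) throughputs. Assuming a constant collision probability, they found that both grow super-linearly in $M$ when the backoff factor $r$ is optimized. They also found that a larger $M$ makes a poor choice of $r$ less costly.

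It is natural to ask how much of this can become a general guarantee for the coupled system. A very weak guarantee would say that upgrading the receiver, with the stations unchanged, preserves some fixed fraction of the throughput. We show that even this is false. Throughout, $N$ is fixed, and a station with window $w$ transmits with probability $1/w$ in each slot. The contributions are as follows.

- We find the saturation throughput exactly whenever the minimum window $W_0$ satisfies $1<W_0^M<r$. In the long run $M$ stations hold the channel, and collisions have zero density (Theorem 1).

- We prove a collapse on the other side of this threshold. Let $r=1+\varepsilon$ and $W_0=1+a\varepsilon$, with $1/M<a<1$ and $M<N$. Then the saturation throughput is at most a constant times a positive power of $\varepsilon$, and every higher load is unstable (Theorem 2, for small $\varepsilon$).

- For $M=1$ and $1<W_0\le r$, we prove that any given load below 1 is carried with a finite delay moment of any given order, once idle slots are short enough (Theorem 3).

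- Together, these results give networks whose bounded-delay throughput falls from nearly 1 to nearly 0 when $M$ rises from 1 to any value below $N$. Under saturation, a fall from nearly $M$ to nearly 0 can be placed after any $M\le N-2$ (Theorem 4).

The examples use $r$ and $W_0$ close to 1. They limit how far the conclusions of [1] can be extended, and do not dispute its numerical results for $W_0=16$.

## B. Related Work

Super-linear scaling under saturation was studied in [2]. Like [1], its treatment of EB rests on the decoupling approximation of Bianchi [3]. The memoryless rule used here is that of the companion paper [4], whereas [1] draws uniform backoff counters.

The rigorous results closest to ours concern $M=1$ and equal slot lengths. Binary EB with queues is stable at loads that decrease with $N$ [5], [6]. Håstad, Leighton and Rogoff [7] proved that it is unstable at high load, and that superlinear polynomial backoff is stable at every load below 1. The idea that capture of the channel by one station yields full throughput is theirs. Theorem 3 obtains this effect for EB with carrier sensing, together with higher delay moments.

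Barletta and Borgonovo [8] showed that the saturated chain with $M=1$ is ergodic exactly when $W_0>r$, so the threshold in Theorem 1 is known for $M=1$. They also report that several stations may keep stationary windows when $W_0<r$. In the time-average sense this does not agree with Theorem 1, whose proof does not use [8]. Combes, Mathieu and Bonald [9] interpret the same loss of ergodicity as implicit admission control. Splitting the stations at a large gap between scales, as we do in Lemmas 1 and 3, also appears in their work. Neither paper treats MPR.

Losses caused by better wireless technology are known for equilibria of selfish users [10], [11]. Here no station acts strategically. We know of no earlier proof that increasing the MPR capability can destabilize EB.

Section II sets up the model. Section III treats saturation, and Section IV treats delay for $M=1$. Section V combines them, and Section VI concludes. Two proofs are placed in the appendices.

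# II. SYSTEM MODEL

## A. System Setup

There are $N$ stations with unlimited buffers and independent Poisson arrivals of rate $\lambda$ each. The load is $\Lambda=N\lambda$. Packets arriving during a slot join their queues at its end.

Fix real numbers $r>1$ and $W_0>1$, and put $\varepsilon=r-1$. Station $i$ has queue length $Q_i$ and window $w_i\in\{W_0,rW_0,r^2W_0,\dots\}$, with $w_i=W_0$ if $Q_i=0$. In each slot, every backlogged station transmits independently with probability $1/w_i$. Let $X$ be the number of transmitters. If $1\le X\le M$, all of them succeed and reset their windows to $W_0$. If $X>M$, all of them collide and multiply their windows by $r$. There is no maximum window or retry limit.

## B. Length of Backoff Slots

A success slot is the unit of time. A collision slot lasts $T_{coll}\in(0,1]$, and an idle slot lasts $\sigma\in(0,1]$. Slotted ALOHA has $\sigma=T_{coll}=1$, while carrier sensing makes $\sigma$ small.

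## C. Throughput Measures

The network is *stable* if it empties in finite mean time from every state. In that case $\mathrm E[D^d]$ denotes the long-run average of the $d$th powers of the packet delays. The *bounded-delay throughput* $B_d(M)$ is the supremum of the loads at which the network is stable and $\mathrm E[D^d]<\infty$. Thus $B_1$ and $B_2$ are the exact counterparts of the SBMD and SBDJ throughputs.

In the *saturated* network all queues are infinite. The windows then form an irreducible Markov chain, since any state can be reached by single successes and collisions of all $N>M$ stations. Start with all windows at $W_0$. The saturation throughput $S_s(M)$ is the limit of the expected number of deliveries in the first $t$ slots divided by their expected duration. This limit exists in the cases treated below.

## D. Drift of a Window

The symbol $\Delta$ denotes a change over one slot. One-slot probabilities and expectations are conditional on the current state. For a backlogged station, put

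$$x_i=w_i-1,\qquad s_i=\Pr\{i\text{ succeeds}\},\qquad u_i=\Pr\{i\text{ is silent},\ X\le M-1\}.$$

Both events require that at most $M-1$ other stations transmit, so

$$u_i=x_is_i. \tag{1}$$

The station collides with probability $(1-u_i-s_i)/w_i$. Hence

$$\mathrm E[\Delta w_i]=\varepsilon(1-u_i-s_i)-(w_i-W_0)s_i=\varepsilon-ru_i-(r-W_0)s_i, \tag{2}$$

$$\mathrm E|\Delta w_i|\le\varepsilon+u_i. \tag{3}$$

# III. SATURATION THROUGHPUT

## A. Capture of the channel by $M$ stations

Suppose that $M$ stations stay at the minimum window. Any other station then fails with probability at least $W_0^{-M}$ per attempt, and each failure lengthens its wait by the factor $r$. This suggests that it stays away for an infinite mean time when $W_0^M<r$. The next theorem gives the consequence for the coupled system.

***Theorem 1:*** Let $1\le M<N$ and $1<W_0^M<r$. In the saturated network, the expected fraction of collision slots tends to 0, and

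$$S_s(M)=\frac{M/W_0}{1-(1-\sigma)(1-1/W_0)^M}\ \ge\ \frac{M}{W_0}. \tag{4}$$

Appendix A contains the proof.

## B. Collapse when capture fails

In this subsection, fix $2\le M<N$ and $a\in(1/M,1)$, and let

$$W_0=1+a\varepsilon,\qquad \rho=\max\Big\{1-\frac1N,\ \frac1{aM}\Big\}<1.$$

By (2), a window drifts downward if $u_i$ exceeds $\varepsilon$ on average. This inequality fails in many individual states. The following lemma supplies a small correction term that performs the averaging.

**Lemma 1:** For every $\eta\in(0,1)$ there is $\nu>0$ such that the following holds for all sufficiently small $\varepsilon$, with $\omega=\varepsilon^\nu$. There is a function $G$ of the saturated state, with $0\le G\le2\omega^3$, such that in every state

$$\mathrm E|\Delta G|\le4\sum_j(\varepsilon+u_j), \tag{5}$$

and, for every station $i$ with $x_i\ge\omega$,

$$\mathrm E[\Delta G]\ge(1-\eta)\varepsilon-(\rho+\eta)u_i,\qquad \mathrm E|\Delta G|\le8N(\varepsilon+u_i). \tag{6}$$

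The function $G$ is constructed in Appendix B.

***Theorem 2:*** Let $2\le M<N$, $1/M<a<1$, $r=1+\varepsilon$ and $W_0=1+a\varepsilon$. There are $C,\beta,\varepsilon_0>0$, depending only on $N,M,a$, such that for $\varepsilon\le\varepsilon_0$ the saturated chain is positive recurrent and

$$S_s(M)\le C\varepsilon^\beta/T_{coll}. \tag{7}$$

At every load $\Lambda>S_s(M)$ the network is unstable. Even from the empty state, all queues grow linearly with positive probability.

Proof: Choose $b\in(1,1/\rho)$, and then $\eta$ so small that

$$\kappa=\min\{b(1-\eta)-1,\ 1-b(\rho+\eta)\}>0.$$

Take $G$ from Lemma 1 and put $Z_i=x_i+b(2\omega^3-G)$. For small $\varepsilon$ we have $x_i\le Z_i\le x_i+\omega$. The exponent $\nu$ of Appendix B is below 1, so $\varepsilon=o(\omega)$.

Suppose first that $x_i\ge\omega$. Equation (2) gives $\mathrm E[\Delta x_i]\le\varepsilon-u_i$. With (3) and (6), and $C_1=1+8Nb$, we obtain

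$$\mathrm E[\Delta Z_i]\le-\kappa(\varepsilon+u_i),\qquad \mathrm E|\Delta Z_i|\le C_1(\varepsilon+u_i).$$

The next value of $Z_i$ is at most $x_i+\varepsilon(1+x_i)+\omega\le3Z_i$, so $t=\Delta Z_i/Z_i$ lies in $[-1,2]$. For $0<\gamma\le1$,

$$(1+t)^{1+\gamma}\le(1+t)(1+\gamma t)\le1+(1+\gamma)t+2\gamma|t|.$$

Taking $\gamma=\kappa/(4C_1)$ gives $\mathrm E[\Delta (Z_i^{1+\gamma})]\le-\tfrac\kappa2\varepsilon x_i^\gamma$.

If instead $x_i<\omega$, then $Z_i$ and its next value are at most $3\omega$. Hence $|\Delta(Z_i^{1+\gamma})|\le2(3\omega)^\gamma|\Delta Z_i|$. By (3) and (5), there is a constant $C_2$, independent of $\varepsilon$, such that in every state

$$\mathrm E[\Delta(Z_i^{1+\gamma})]\le-\frac\kappa2\varepsilon x_i^\gamma+C_2\omega^\gamma\sum_j(\varepsilon+u_j).$$

Let $\Phi=\sum_iZ_i^{1+\gamma}+NC_2\omega^\gamma\sum_jx_j$. The terms in $u_j$ cancel, leaving

$$\mathrm E[\Delta\Phi]\le-\frac\kappa2\varepsilon\sum_ix_i^\gamma+2N^2C_2\,\omega^\gamma\varepsilon. \tag{8}$$

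We use Foster's criterion in the following form [12]. Suppose an irreducible countable chain satisfies $\mathrm E[\Delta\Phi]\le c-f$, where $\Phi,f\ge0$ and $f$ has finite sublevel sets. Then the chain is positive recurrent, and the stationary mean of $f$ is at most $c$. So the stationary mean of $\sum_ix_i^\gamma$ is $O(\varepsilon^{\nu\gamma})$.

Since $M<N$, a slot is a collision unless some station is silent. That has probability at most $\sum_i\min\{1,x_i\}\le\sum_ix_i^\gamma$. All but a fraction $O(\varepsilon^{\nu\gamma})$ of the slots are therefore collisions, which proves (7).

Now let $\Lambda>S_s(M)$, and run the arrival processes alongside the saturated chain. By symmetry and the ergodic theorem, arrivals minus deliveries grow linearly at each station, almost surely. So for some integer $L$, with positive probability, none of these differences ever reaches $-L$. On that event, the network started with all $Q_i=L$ and all $w_i=W_0$ follows the saturated chain forever. This starting state can be reached from the empty state in one slot. ∎

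***Remark 1:*** Collisions can fill a positive recurrent saturated network only if $r$ is close to 1. In steady state $\Delta w_i$ has mean zero, by (3) and dominated convergence applied to truncations of $w_i$. By (2), the mean of $u_i+s_i$ is then at least $\varepsilon/r$. Hence at most a fraction $1/r$ of the slots are collisions.

# IV. DELAY PERFORMANCE WITH SINGLE-PACKET RECEPTION

Theorem 1 does not by itself bound delay, because it works by excluding stations for very long periods. With finite queues, the channel eventually falls idle. If idle slots are short, the excluded stations then come back in little real time.

In this section $M=1$, $N\ge2$, $1<W_0\le r$, $0<\delta<1/2$ and $\Lambda\in[\delta,1-\delta]$. The factor $r$ need not be close to 1. Unless stated otherwise, constants do not depend on $\sigma$, $T_{coll}$ or $\Lambda$.

## A. Rounds

Put $H=\lceil1/\sigma\rceil$ and divide the slots into *rounds*. A round ends with its first non-idle slot or its $H$th idle slot, whichever comes first. In the latter case it is a *pause*. Every round lasts at most two time units.

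For a block of rounds, let $I$ be the total duration of the idle slots that begin with some station backlogged. A pause that begins with a backlogged station contributes at least 1 to $I$.

A round is *clean* if it contains no arrival and no collision. There is no arrival in the next two time units with probability at least $e^{-2}$. Also $\Pr\{X=1\}\ge(1-1/W_0)^{N-1}\Pr\{X\ge1\}$. So from every state,

$$\Pr\{\text{the next round is clean}\}\ge c_0:=e^{-2}(1-1/W_0)^{N-1}. \tag{9}$$

In one slot, station $j$ collides with probability at most $\Pr\{X\ge1\}/w_j$. A round has at most one non-idle slot, and windows change only in that slot. Consequently,

$$\text{the expected upward jumps of } w_j \text{ and } w_j^2 \text{ in a round are at most } \varepsilon \text{ and } (r^2-1)w_j. \tag{10}$$

## B. Access delay of a station that falls behind

**Lemma 2:** At the start of a round, let station $j$ be backlogged with window $rW_0$. Let station $i$ have window $W_0$ and at least $n\ge2$ packets. Let $T$ be the number of rounds up to and including the next success of $j$. Whatever the other stations hold,

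$$\mathrm E[\min(T,n)]\ge g(n):=c\sqrt{\ln n},$$

where $c>0$ depends only on $r$ and $W_0$.

Proof: Let $A_i$ and $A_j$ count the deliveries of the two stations. Both are backlogged in every slot of the first $\min(T,n)$ rounds. Since $M=1$, we have $u_i=u_j=\Pr\{X=0\}$ in these slots. By (2),

$$w_j-w_i+(r-W_0)(A_j-A_i)$$

is then a martingale. Stop it after round $\min(T,m)$, where $1\le m\le n$. At that time $A_j\le1$, and $w_j=W_0\le w_i$ if $T\le m$. Writing $w_j(m)$ for the window after round $m$, we get

$$\mathrm E[w_j(m);T>m]\ge\varepsilon W_0-(r-W_0)=r(W_0-1).$$

Put $\mu=\mathrm E[\min(T,n)]\ge1$. The first bound in (10) gives $\mathrm E[w_j(k);T>k]\le rW_0+\varepsilon\mu$ for all $k\le n$. The second then gives $\mathrm E[w_j(m)^2;T>m]\le Cm\mu$, with $C$ depending only on $r$ and $W_0$. By the Cauchy–Schwarz inequality,

$$\Pr\{T>m\}\ge\frac{r^2(W_0-1)^2}{Cm\mu}.$$

Summing over $1\le m<n$ yields $\mu^2\ge r^2(W_0-1)^2(\ln n)/C$. ∎

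## C. Collisions in the presence of a long queue

**Lemma 3:** For every $\eta\in(0,1)$ there are integers $L>K\ge3/\eta$ and a constant $C$ with the following property. From any state with $\max_iQ_i\ge L$, the expected number of collisions in the next $K$ rounds is at most $\eta K+C\,\mathrm E[I]$.

Proof: Put $h=\max\{W_0,3N/\eta\}$. Call a station *active* if it is backlogged with window at most $h$. We shall choose integers $1=L_1<\dots<L_{N+1}\le K$ and set $L=L_{N+1}+K$.

For $1\le k\le N$, a round is *$k$-critical* if, at its start, at least two stations are active, some queue length is at least $L_{k+1}$, and none lies in $[L_k,L_{k+1})$. During the $K$ rounds one queue stays at or above $L_{N+1}$, and the other $N-1$ miss at least one of the $N$ intervals. So every round that starts with two active stations is $k$-critical for some $k$.

A collision in any other round either involves a window above $h$, or follows an arrival in an idle slot of the same round. The expected numbers of such collisions are at most $NK/h\le\eta K/3$ and $\mathrm E[I]$, respectively. It remains to count the critical rounds.

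Put $n_k=L_{k+1}-3$. A round *sets a $k$-trap for $j$* if two conditions hold:

- in the preceding round, $j$ collided while its window was $W_0$;
- in this round, another station succeeds and is left with at least $n_k$ packets.

Lemma 2 applies at the end of such a round. Each packet is trapped at most once, so the periods from a trap to the next success of $j$ are disjoint. Truncated at $n_k$ rounds, they lie within the first $2K$ rounds. Hence

$$\mathrm E[\text{number of }k\text{-traps in the }K\text{ rounds}]\le2NK/g(n_k). \tag{11}$$

Now start at a $k$-critical round. The queues shorter than $L_k$ hold fewer than $NL_k$ packets in all. By (9), with probability at least $c_0^{NL_k}$, a run of at most $NL_k$ clean rounds ends in a pause or in a success of a station $i$ holding at least $L_{k+1}$ packets.

In the second case, choose a station $j\ne i$ that was active at the start. Its window is still at most $h$. The following four slots then set a $k$-trap:

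1. Only $i$ transmits, and at least two packets arrive at $j$.
2. Only $j$ transmits.
3. Both $i$ and $j$ transmit.
4. Only $i$ transmits.

Their joint probability is bounded below in terms of $N,r,W_0,h$ and $\delta$. So with probability at least some $c_k>0$, one of the $m_k=NL_k+4$ rounds beginning with the critical round is a pause or sets a $k$-trap. Neither $c_k$ nor $m_k$ depends on $L_{k+1}$.

Each pause or trap is counted from at most $m_k$ starting rounds. Treating the last $m_k$ rounds separately and using (11),

$$\mathrm E[\text{number of }k\text{-critical rounds}]\le m_k+\frac{m_k}{c_k}\Big(\mathrm E[I]+\frac{2NK}{g(n_k)}\Big).$$

Choose $L_2,\dots,L_{N+1}$ in turn so that $2Nm_k/(c_kg(n_k))\le\eta/(3N)$. Then choose $K\ge\max\{L_{N+1},\,3\eta^{-1}\sum_km_k\}$. Summing over $k$ proves the lemma. ∎

## D. Moments of packet delay

***Theorem 3:*** Let $M=1$, $N\ge2$, $1<W_0\le r$, $0<\delta<1/2$, and let $d\ge1$ be an integer. There is $\sigma_0=\sigma_0(N,r,W_0,\delta,d)>0$ such that the network is stable and $\mathrm E[D^d]<\infty$ whenever $\sigma\le\sigma_0$ and $\Lambda\in[\delta,1-\delta]$.

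Proof: Take $K,L,C$ from Lemma 3 with $\eta=\delta/2$. Put $p=d+1$, $K'=NL$ and

$$V=\sum_iQ_i+\theta\sigma\sum_iw_i,\qquad \theta=\max\{p(C+2),\ (2pK'+3)c_0^{-K'}\}.$$

Observe the network in blocks. A block has $K$ rounds if it starts with $\max_iQ_i\ge L$, and $K'$ rounds otherwise. Let $\alpha$ and $y$ be the changes of the two terms of $V$ over one block. Below, $o(1)$ refers to $V\to\infty$, uniformly over starting states, with all parameters fixed.

For a backlogged station, (2) gives $\mathrm E[\Delta w_i]\le\varepsilon\Pr\{X\ge1\}-\Pr\{X=0\}$. Together with (10), this yields

$$\mathrm E[y]\le\theta\sigma N\varepsilon K'-\theta\,\mathrm E[I],\qquad \mathrm E[y^+]\le\theta\sigma N\varepsilon K'.$$

The ratio $t=y/V$ lies in $[-1,r^{K'}]$. On this interval $(1+t)^p\le1+t+C't^+$, where $C'=p(1+r^{K'})^{p-1}$.

All moments of $\alpha$ are bounded uniformly over starting states. So is $\mathrm E|y|$, by (3), because a block has at most $K'H$ slots. Thus $y/V$ is bounded and tends to 0 in mean square. The binomial expansion now gives

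$$\mathrm E[(V+y+\alpha)^p-(V+y)^p]=V^{p-1}\big(p\,\mathrm E[\alpha]+o(1)\big).$$

Choose $\sigma_0\le1$ with $(1+C')\theta\sigma_0N\varepsilon K'\le1$. The value $V'$ at the end of the block then satisfies

$$\mathrm E[V'^p]-V^p\le V^{p-1}\big(p\,\mathrm E[\alpha]-\theta\,\mathrm E[I]+1+o(1)\big). \tag{12}$$

Case (i) $\max_iQ_i\ge L$: Some station is backlogged throughout. The block lasts at most $K+I$ and contains at most $I$ pauses. Every round other than a pause or a collision delivers a packet. By Lemma 3,

$$\mathrm E[\alpha]\le-\delta K/2+(C+2)\mathrm E[I].$$

Since $\delta K/2\ge3$, we get $p\,\mathrm E[\alpha]-\theta\,\mathrm E[I]\le-3$.

Case (ii) $\max_iQ_i<L$: Here $\mathrm E[\alpha]\le2K'$. As $V\to\infty$, the largest window tends to infinity. Its owner is backlogged, and transmits during the block with probability $o(1)$. Fewer than $K'$ packets are present, so $K'$ clean rounds must include a pause. Hence $\mathrm E[I]\ge c_0^{K'}-o(1)$, and $p\,\mathrm E[\alpha]-\theta\,\mathrm E[I]\le-3+o(1)$.

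It follows that $\mathrm E[V'^p]\le V^p-V^{p-1}$ outside a finite set $F$, which we take to contain the empty state. The rest is a standard passage-time argument (compare [13]). Outside $F$ we have $(\mathrm E[V'^p])^{1/p}\le V-1/p$. Let $V_n$ be the value after $n$ blocks. By Minkowski's inequality, $(V_n+n/p)^p$ is a supermartingale until $F$ is entered. The number of blocks needed to enter $F$ therefore has $p$th moment at most $(pV_0)^p$.

In particular, the return times to $F$ have uniformly bounded $p$th moments. From every state of $F$, there is a positive probability that one of a bounded number of blocks ends in the empty state. The number of returns to $F$ before this happens thus has a geometric tail. By Minkowski's inequality again, the number $R$ of blocks until one ends in the empty state has $\mathrm E[R^p]<\infty$, from any start. So the network is stable.

The network regenerates at these times. A cycle of $R$ blocks serves at most $K'R$ packets, each with delay at most $2K'R$. Since $\mathrm E[R^{d+1}]<\infty$, the renewal-reward theorem gives $\mathrm E[D^d]<\infty$. ∎

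# V. THROUGHPUT VERSUS MPR CAPABILITY

We now hold the stations and the slot lengths fixed, and change only the receiver.

***Theorem 4:*** In the model of Section II, fix $N\ge3$, $T_{coll}\in(0,1]$ and $0<\delta<1/2$. Let $r=1+\varepsilon$ and $W_0=1+a\varepsilon$.

(i) Let $1\le M_0\le N-2$ and $1/(M_0+1)<a<1/M_0$. For all sufficiently small $\varepsilon$ and every $\sigma\in(0,1]$,

$$S_s(M)\ge M-\delta\quad(1\le M\le M_0),\qquad S_s(M)<\delta\quad(M_0<M<N).$$

(ii) Let $1/2<a<1$ and let $d\ge1$ be an integer. For all sufficiently small $\varepsilon$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,

$$B_d(1)\ge1-\delta,\qquad B_d(M)\le\delta\quad(2\le M<N).$$

For $2\le M<N$, no load $\Lambda\ge\delta$ is even stable.

Proof: If $aM<1$, then $(1+a\varepsilon)^M<1+\varepsilon$ for small $\varepsilon$, and Theorem 1 gives $S_s(M)\ge M/W_0\to M$. If $aM>1$, then $M\ge2$, and Theorem 2 gives $S_s(M)\to0$ uniformly in $\sigma$. This proves (i).

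For (ii), fix $\varepsilon$ so small that Theorem 2 applies and $S_s(M)<\delta$ for all $2\le M<N$. Every load $\Lambda\ge\delta$ is then unstable for these $M$. Since $1<W_0<r$, Theorem 3 supplies $\sigma_0$. ∎

***Remark 2:*** The loss is as large as possible, since no throughput exceeds $M$. For example, take $N=3$, $a=3/4$ and $d=2$, with suitable $\varepsilon$ and $\sigma$. A single-packet receiver then carries load $0.99$ with finite mean delay and jitter, while a two-packet receiver cannot carry load $0.01$.

***Remark 3:*** The decoupled saturation formula does not show this effect. For the present rule it uses

$$\tau=\frac{1-rp_c}{W_0(1-p_c)},\qquad p_c=\Pr\{\mathrm{Bin}(N-1,\tau)\ge M\},$$

where $\tau$ is the transmission probability and $p_c$ the collision probability (see [1], [4]). The first expression decreases in $p_c$, so raising $M$ lowers $p_c$ and raises $\tau$. For $T_{coll}=1$, the predicted throughput is $N\tau(1-p_c)/[1-(1-\sigma)(1-\tau)^N]$. Its denominator is concave in $\tau$ and positive at 0, so the prediction increases with $M$.

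# VI. CONCLUSIONS AND DISCUSSIONS

Under memoryless EB with fixed parameters, no positive fraction of the bounded-delay throughput is guaranteed to survive an increase in MPR capability. A weak receiver can keep surplus stations at large windows. A stronger one readmits them, and if they back off slowly, almost every slot becomes a collision.

The results do not rule out gains when $r$ is retuned with $M$. Indeed, by Theorem 1, any $r>W_0^M$ restores a saturation throughput of at least $M/W_0$. They show that such retuning can be essential.

Several questions remain. The proofs need very small $\varepsilon$ and $\sigma_0$, and we have not estimated the largest values at which the reversal occurs. We have not proved it for uniform counters with integer windows. Finally, the delay statement compares $M=1$ with larger $M$ under short idle slots. For slotted ALOHA, or for $M_0\ge2$, the reversal is proved only under saturation.

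# APPENDIX A. PROOF OF THEOREM 1

Consider a saturated network of $n$ stations, where $M<n\le N$. Let $\ell$ be the $M$th smallest window, and let $\Psi$ be the sum of the $M$ smallest windows. Then $\ell\le\Psi\le M\ell$.

*Step 1: $\ell$ is bounded on average.* A collision needs at least two transmitters with windows at least $\ell$, so it has probability at most $N^2/\ell^2$. It multiplies $\Psi$ by at most $r$, and other slots do not increase $\Psi$. The station with the $M$th smallest window succeeds with probability at least $c/\ell$, where $c=(1-1/W_0)^{N-1}$. This lowers $\Psi$ by at least $\ell-W_0$, and so lowers $\Psi^2$ by at least $\ell(\ell-W_0)$. Therefore

$$\mathrm E[\Delta(\Psi^2)]\le r^2M^2N^2-c(\ell-W_0).$$

So there is a constant $C$ such that, from any state with $\ell=W_0$ and for any stopping time $T\ge1$,

$$\mathrm E\sum_{t<T}\ell_t\le C\,\mathrm E[T]. \tag{13}$$

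*Step 2: compactification.* Allow the window value $\infty$, at which a station stays silent forever. The state space becomes compact, and the transition operator preserves continuity. Hence every weak limit of time-averaged distributions over growing horizons is invariant, even if the starting points vary.

The set of stations with finite windows never changes. For a set $A$, let $e_A$ be the state with windows $W_0$ on $A$ and $\infty$ elsewhere. If the set of finite windows is $A$ and $|A|\le M$, no collisions occur, and the only invariant probability is the point mass at $e_A$.

*Step 3: for $n>M$, the chain with $n$ finite windows has no invariant probability.* We use induction on $n$. Put $\kappa=rW_0^{-M}-1>0$, and choose $\eta>0$ and $L$ with $r(2\eta+C/L)\le\kappa$.

The set $F=\{W_0<\ell\le L\}$ is open and closed, and contains no $e_A$. By the induction hypothesis, which is vacuous for $n=M+1$, every invariant probability on the face $\{w_n=\infty\}$ gives $F$ mass zero. By Step 2 there is $K$ such that, from every point of this face, the expected fraction of the next $K$ slots spent in $F$ is at most $\eta$. By continuity and compactness, this fraction is at most $2\eta$ whenever $w_n\ge y_0$, for some $y_0>W_0$.

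Start with $w_n=y\ge y_0$ and all other windows at $W_0$. Let $T$ count the slots up to and including the first success of station $n$. If an invariant probability existed, irreducibility would give $\mathrm E[T]<\infty$. Splitting time into blocks of $K$ slots and using (13),

$$\mathrm E\,\#\{t<T:\ell_t>W_0\}\le2\eta(\mathrm E[T]+K)+C\,\mathrm E[T]/L.$$

If $t<T$ and $\ell_t=W_0$, then $M$ stations other than $n$ have window $W_0$. Thus $u_n\le1-W_0^{-M}$ and $\varepsilon-ru_n\ge\kappa$. In every other slot, $\varepsilon-ru_n\ge-1\ge\kappa-r$.

Sum (2) up to $T$, which is justified by (3) and $\mathrm E[T]<\infty$. Since $\mathrm E\sum_{t<T}s_n=1$,

$$r-y=\mathrm E\sum_{t<T}(\varepsilon-ru_n)\ge\big(\kappa-2r\eta-rC/L\big)\mathrm E[T]-2r\eta K\ge-2r\eta K.$$

This fails for large $y$, which completes the induction.

*Step 4: conclusion.* Start the $N$-station network with all windows at $W_0$. By Steps 2 and 3, every limit of its time-averaged distributions is a mixture of point masses at states $e_A$ with $|A|\le M$. By (13), the limit gives no mass to $\{\ell=\infty\}$, so only $|A|=M$ occurs.

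The collision probability, the expected number of deliveries and the expected slot length are continuous functions of the state. At each such $e_A$ they equal $0$, $M/W_0$ and $1-(1-\sigma)(1-1/W_0)^M$. This proves the theorem. ∎

# APPENDIX B. PROOF OF LEMMA 1

Put $J=\lceil20N^2/\eta\rceil$, and define $\omega=\varepsilon^\nu$ by $\omega^{(2J+2)N}=\sqrt\varepsilon$. Here $o(1)$ refers to $\varepsilon\to0$, uniformly over states. Let $U=\Pr\{X\le M-1\}$, so that $u_j\le U$ for all $j$.

We use two facts. First, the probability that exactly the set $A$ transmits is

$$P(A)=P(\emptyset)\prod_{j\in A}x_j^{-1}. \tag{14}$$

Second, since station $j$ is silent with probability $x_j/(1+x_j)$,

$$\Pr\{\text{all stations with }x_j\ge\omega^{2J+2}\text{ are silent}\}\ge2^{-N}\sqrt\varepsilon. \tag{15}$$

Let $\varphi(t)=\min\{1,(2-t)^+\}$ and $z_k=\omega^{2k+1}$. Define

$$G_k=\frac{\sum_jx_j\varphi(x_j/z_k)}{\max\{1,\sum_j\varphi(x_j/z_k)\}},\qquad G=\frac1J\sum_{k=1}^JG_k.$$

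Thus $G_k$ is a smoothed mean of the $x_j$ below the scale $z_k$, and $0\le G_k\le2z_k\le2\omega^3$. In each coordinate, its numerator is 2-Lipschitz, and its denominator is $z_k^{-1}$-Lipschitz and at least 1. So $G_k$ is 4-Lipschitz in each coordinate. By (3),

$$\mathrm E|\Delta G_k|\le4\sum_j(\varepsilon+u_j)\le4N(\varepsilon+U), \tag{16}$$

which proves (5). To prove (6), fix $i$ with $x_i\ge\omega$, and put $Y_0=\{j:x_j\le\omega^2\}$. Note that $i\notin Y_0$.

Case (i) $|Y_0|\le M-1$: By (15), $u_i\ge2^{-N}\sqrt\varepsilon$, so $\varepsilon=o(u_i)$.

Consider any $A$ with $|A|\le M$. If $i\in A$, remove $i$. If $i\notin A$ and $|A|=M$, remove a station outside $Y_0$. Otherwise keep $A$. The resulting set omits $i$ and has at most $M-1$ members. By (14), its probability is at least $\omega^2P(A)$. Hence $\Pr\{X\le M\}\le2^Nu_i/\omega^2$.

In a collision, only coordinates below $2z_1$ affect $G$, and each of them grows by at most $2\varepsilon$. Therefore

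$$\mathrm E|\Delta G|\le8N\varepsilon+2\omega^3\Pr\{X\le M\}=o(u_i).$$

Both parts of (6) follow.

Case (ii) $|Y_0|\ge M$: A set $A$ with $i\in A$ and $|A|\le M-1$ misses a member of $Y_0$. Exchanging $i$ for that member shows, by (14), that $P(A)\le\omega U$. Hence

$$(1-2^N\omega)U\le u_i\le U. \tag{17}$$

With (16), this gives the second part of (6).

Call scale $k$ *clear* if no $x_j$ lies in $(\omega z_k,2z_k)$. These intervals are disjoint for small $\varepsilon$, so at most $N$ scales are not clear. We claim that on a clear scale

$$\mathrm E[\Delta G_k]\ge\varepsilon-\rho U-o(1)(\varepsilon+U). \tag{18}$$

Let $Y=\{j:x_j\le\omega z_k\}$ and $n=|Y|$. If $n=0$, then $G_k=0$ cannot decrease, while $\varepsilon=o(U)$ by (15). So (18) holds.

If $n\ge1$, then $G_k$ is the mean of $x_j$ over $Y$. Since $\varepsilon=o(\omega z_k)$, this remains true after the slot unless a station outside $Y$ succeeds. By (1), that exception has probability at most $NU/(2z_k)$. When it occurs, the new $G_k$ and the new mean over $Y$ both lie in $[0,\omega z_k]$. So (2) gives

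$$\mathrm E[\Delta G_k]\ge\varepsilon-\frac1n\sum_{j\in Y}\big(ru_j+(1-a)\varepsilon s_j\big)-N\omega U. \tag{19}$$

Next, let $A$ satisfy $|A|\le M-1$ and $|A\cap Y|<\min\{n,M-1\}$, and choose $j\in Y\setminus A$. If $A$ has a member outside $Y$, exchange it for $j$. Otherwise add $j$. The new set has at most $M-1$ members, and by (14) its probability is at least $P(A)/\omega$. Thus $P(A)\le\omega U$. Counting the silent members of $Y$ on the event $X\le M-1$ now gives

$$\frac1n\sum_{j\in Y}u_j\le\Big(\frac{(n-M+1)^+}{n}+2^N\omega\Big)U. \tag{20}$$

If $n\le M$, use $x_j\ge a\varepsilon$ and (1) to get $\varepsilon s_j\le u_j/a$. The average in (19) is then at most

$$\Big(\frac1a+\varepsilon\Big)\Big(\frac1M+o(1)\Big)U\le(\rho+o(1))U.$$

If $n>M$, every success requires a silent member of $Y$, so $s_j\le N\omega z_k=o(1)$. Because $M\ge2$, we also have $(n-M+1)/n\le1-1/N\le\rho$. In both cases (18) follows.

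Finally, average (18) over the clear scales and use (16) on the others:

$$\mathrm E[\Delta G]\ge\varepsilon-\rho U-\Big(\frac{5N^2}{J}+o(1)\Big)(\varepsilon+U).$$

Since $5N^2/J\le\eta/4$, this and (17) give the first part of (6). ∎
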